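# Model Curvature Determines the Sample Cost of Exploiting Spectral Sparsity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nonlinear models of pseudo-Boolean functions are often trained under the prior that the target has a sparse Walsh–Hadamard spectrum. Aghazadeh, Rajaraman, Tu and Ramchandran study this problem under a quadratic growth or restricted secant condition, and give the rate $\sqrt{kd/n}$ for a $k$-sparse target on $d$ bits. We determine how far this rate, and the sample size it requires, can be improved. Let the model have $m$ parameters, and let $\kappa$ be the noise level times its normalized curvature. Under quadratic growth, the minimax error passes through three regimes, which up to logarithmic factors in $k$ are $\sqrt{kd/n}$, then $\kappa d\sqrt k/n$, and finally $\sqrt{k\log m/n}$. The last rate is free of $d$ and begins at $n\approx\kappa^2(d\sqrt k+k)$. Making all local minima accurate costs more, even under the restricted secant condition. A penalty on the spectrum achieves it with order $\kappa^2m$ samples. With fewer samples, every regularizer that depends locally on the model leaves, on some instance, a local minimum at distance at least of order $\sqrt{m/n}$.

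## 1 Introduction

Many prediction problems in biology and physics ask for a real function of $d$ binary variables, given far fewer than $2^d$ noisy evaluations. Measured functions of this kind often have few significant Walsh–Hadamard coefficients. Spectral regularization exploits this by fitting a nonlinear model while penalizing the $L_1$ norm of its spectrum.

Aghazadeh, Rajaraman, Tu and Ramchandran [1] proposed a framework for analyzing this method. The model has a bounded Hessian in its parameters, and its error against the ground truth satisfies a restricted secant inequality (RSI) or a quadratic growth (QG) condition. Their first theorem states that, under the RSI, all stationary points have error of order $\sqrt{kd/n}$ once $n$ exceeds a polynomial in $d$ and $k$. They also give a lower bound of the same order.

That lower bound uses a model with $m=2^d$ parameters and more than $2^d$ samples. However, each of the two conditions forces $m\le n$. The lower bound therefore leaves the data-frugal regime open. This paper asks: **with few samples, what error can be attained, and when can a regularizer make every local minimum attain it?**

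**Contributions.** Both answers depend on the product $\kappa$ of the noise level and the normalized curvature of the model.

- Under QG, we find the minimax error up to logarithmic factors in $k$ (Theorems 1 and 2). The factor $d$ can be replaced by $\log m$, and about $\kappa^2(d\sqrt k+k)$ samples are necessary and sufficient for this. The threshold comes from the additive structure of bounded functions with a sparse spectrum.
- Under the RSI, order $\kappa^2m$ samples are necessary and sufficient for a local regularizer to make all local minima accurate (Theorems 3 and 4). The lower bound covers convex and nonconvex penalties on the spectrum, the weights and the Jacobian.

The second lower bound also shows that [1, Theorem 1] is false as stated, and that no other local regularizer can restore it.

## 2 Learning Pseudo-Boolean Functions

**Problem statement.** A *model* is a known map $\theta\mapsto f_\theta$ from $\mathbb R^m$ to real functions on $\{\pm1\}^d$. We observe
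$$y^i=f_{\theta^*}(x^i)+z^i,\qquad i=1,\dots,n,$$
with independent uniform inputs $x^i$ and independent noise $z^i\sim\mathcal N(0,\sigma^2)$.

We identify subsets $S\subseteq[d]$ with vectors in $\mathbb F_2^d$, so that the characters $\chi_S(x)=\prod_{i\in S}x_i$ satisfy $\chi_S\chi_{S'}=\chi_{S+S'}$. Write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm under the uniform measure. Their sample versions are $\langle\cdot,\cdot\rangle_n$ and $\|\cdot\|_n$. The spectrum of $g$ is $\hat g(S)=\langle g,\chi_S\rangle$. We assume that $f_{\theta^*}$ is *$k$-sparse*, meaning that its spectrum has at most $k$ nonzero entries. Put
$$\mathcal L_n(\theta)=\|f_\theta-y\|_n^2,\qquad \mathrm{Err}_n(\theta)=\|f_\theta-f_{\theta^*}\|_n^2.$$

The letters $K$ and $c$ denote large and small positive absolute constants, which may change between occurrences. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide absolute constants. All results concern the regime
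$$d\ge K,\qquad kd\le m\le 2^{d/4},\qquad n\ge Km\log^2m. \tag{1}$$
The last condition is within logarithmic factors of the necessary condition $n\ge m$.

**Regularization.** The objective in [1] is $\mathcal L_n(\theta)+\lambda\|\hat f_\theta\|_1$. Our lower bound applies to a much larger class.

**Definition 1 (Local regularizer).** A local regularizer assigns to each model $f$ a lower semicontinuous function $R_f:\mathbb R^m\to[0,\infty)$, subject to one rule: if two models coincide on an open set of parameters, then so do their penalties. The assignment may depend on the inputs and on all numerical parameters of the problem, but not on the labels.

Every nonnegative continuous function of $\theta$, $f_\theta$, $\nabla f_\theta$ and $\nabla^2f_\theta$ is a local regularizer.

## 3 Theoretical Analysis

For $\Delta\in\mathbb R^m$, let $v_\Delta(x)=\nabla f_{\theta^*}(x)^T\Delta$. These functions form the *tangent space* $V$, which has dimension at most $m$. The following assumptions are those of [1], with the failure probability fixed at $0.01$.

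**Assumption 1(a) (RSI).** With probability at least $0.99$, $(\theta-\theta^*)^T\nabla\mathrm{Err}_n(\theta)\ge C\|\theta-\theta^*\|_2^2$ for all $\theta$.

**Assumption 1(b) (QG).** With probability at least $0.99$, $\mathrm{Err}_n(\theta)\ge C\|\theta-\theta^*\|_2^2$ for all $\theta$.

**Assumption 2.** For each $x$, the map $\theta\mapsto f_\theta(x)$ is twice continuously differentiable, and $\|\nabla^2f_\theta(x)\|_{\rm op}\le\mu$ for all $\theta$.

**Assumption 3.** $\|v_\Delta\|\le L\|\Delta\|_2$ for all $\Delta$.

Integrating along rays shows that the RSI implies QG with constant $C/2$. We define
$$\kappa=\sigma\mu/C,$$
which is unchanged by rescaling the parameters or the labels. Theorem 3 uses one further assumption. All our lower bound instances satisfy it.

**Assumption 4.** With probability at least $0.99$, $\|v\|_n\le2\|v\|$ for all $v\in V$.

### 3.1 Arbitrary estimators - The Quadratic Growth condition

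An $m$-dimensional space can correlate appreciably with only polynomially many characters. For a linear model, this reduces the cost of locating a frequency from $d$ to $\log m$. A curved model can reach other frequencies, but only through its Taylor remainder, which Assumption 2 bounds pointwise. The question is how well such a remainder can fit the noise.

**Theorem 1.** *Suppose Assumptions 1(b) and 2 hold. Let $\hat\theta$ minimize $\mathcal L_n$ among the parameters for which $f_\theta$ is $k$-sparse. Put $\Gamma_1=k\log^5(2k)$ and $\Gamma_2=d\sqrt k\log(2k)$. With probability at least $0.9$,*
$$\|\hat\theta-\theta^*\|_2\lesssim\frac{\sigma}{\sqrt C}\times\begin{cases}\sqrt{kd/n}&\text{always},\\ \kappa\Gamma_2/n+\sqrt{k\log m/n}&\text{if }n\ge K\kappa^2\Gamma_1,\\ \sqrt{k\log m/n}&\text{if }n\ge K\kappa^2(\Gamma_1+\Gamma_2).\end{cases}$$

The proof is in Appendix A. For models of polynomial size, the last line replaces $d$ by $\log d$. The next result, proved in Appendix B, shows that each regime is unavoidable.

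**Theorem 2.** *Suppose $L^2\ge KC$. There is an $m$-parameter model with the following property. For every estimator $\hat\theta$, there is a $\theta^*$ with $f_{\theta^*}$ $k$-sparse, satisfying Assumptions 1(b) and 2–4, such that with probability at least $1/2$,*
$$\|\hat\theta-\theta^*\|_2\gtrsim\frac{\sigma}{\sqrt C}\times\begin{cases}\sqrt{kd/n}&\text{if }n\le c\kappa^2\max(d,k),\\ \kappa d\sqrt k/n&\text{if }c\kappa^2\max(d,k)<n\le c\kappa^2d\sqrt k,\\ \sqrt{k\log(m/k)/n}&\text{otherwise}.\end{cases}$$

**Remark 1.** The rates and thresholds in the two theorems agree up to powers of $\log(2k)$. The final rates agree up to a constant when $k\le m^{0.9}$. The first two regimes appear when $\kappa$ is large enough for them to meet (1), and the middle one requires $k<d^2$.

The final transition is abrupt. For $k=1$, the squared minimax error drops by a factor of order $d/\log m$ as $n$ crosses a constant-factor window around $\kappa^2d$.

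### 3.2 Arbitrary regularizers - The Restricted Secant Inequality

Theorem 1 requires a global search. We now ask, as [1] does, for an objective whose stationary points are all accurate. We optimize over $\Theta=\{\theta:\|\theta\|_2\le B\}$. A point $\hat\theta\in\Theta$ is *stationary* if some subgradient $G$ of the objective at $\hat\theta$ satisfies $G^T(\theta-\hat\theta)\ge0$ for all $\theta\in\Theta$. Consider the norm
$$\Omega(g)=\min_{\hat g=a+b}\ \lambda\|a\|_1+\tau\|b\|_2.$$

**Theorem 3.** *Suppose Assumptions 1(a) and 2–4 hold. For a sufficiently large absolute constant $K_0$, set*
$$\lambda=K_0\sigma\sqrt{\frac{\log m}n},\qquad\tau=K_0\sigma\sqrt{\frac mn},\qquad\varepsilon=\frac{6K_0\sigma L}{C}\sqrt{\frac{k\log m}n}.$$
*If $n\ge K\kappa^2m$ and $\|\theta^*\|_2\le B\le2^{2^m}\varepsilon$, then with probability at least $0.9$, every stationary point of $\mathcal L_n(\theta)+\Omega(f_\theta)$ on $\Theta$ lies within $\varepsilon$ of $\theta^*$.*

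The proof is in Appendix C. The penalty does not require knowledge of $k$. When $L^2\asymp C$, the error matches the final rate of Theorem 1. The sample size can be much larger than in that theorem, and no local regularizer can reduce it.

**Theorem 4.** *Suppose $L^2\ge KC$, $n\le c\kappa^2m$ and $\sigma\sqrt{m/(Cn)}\le B\le\infty$. For every local regularizer $R$, there are an $m$-parameter model $f$ and a $\theta^*\in\Theta$ such that:*

1. *$f_{\theta^*}$ is $1$-sparse, and Assumptions 1(a) and 2–4 hold.*
2. *With probability at least $2/5$, the objective $\mathcal L_n+R_f$ has a local minimizer $\hat\theta$ on $\Theta$ with*
$$\|\hat\theta-\theta^*\|_2\gtrsim\sigma\sqrt{\frac m{Cn}}.$$

This is the error of unregularized least squares in a linear model, so the benefit of sparsity is entirely lost. The model is chosen before the data are drawn.

The proof, in Appendix D, glues pieces of exponentially many affine models into one curved model. Each piece is centered at a sparse function different from the truth. The noise makes the data look, to one of these pieces, as if its center were the truth. A regularizer that succeeds on the affine models must then create a local minimum in that piece.

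**Remark 2.** Take $k=\sigma=C=1$, $\mu=d$, $m=d^4$, $n=\lfloor cd^6\rfloor$ and $B=\infty$, with $L$ a large constant. The threshold in [1, Theorem 1] is then $O(d^5)$, and that theorem asserts error $O(d^{-5/2})$ at all stationary points with probability $0.98$. Theorem 4 gives error $\gtrsim d^{-1}$ with probability $2/5$.

The proof in [1] uses the bound $\|\mathbf Hv\|_1\le(2d+1)2^{d/2}\|v\|_\infty$ for the orthonormal Hadamard matrix $\mathbf H$. This bound fails for large even $d$: the bent function $v(a,b)=(-1)^{a\cdot b}$, with $a,b\in\mathbb F_2^{d/2}$, has $\|\mathbf Hv\|_1=2^d$.

## 4 Related Works

Minimax rates for sparse linear regression are classical [2], and they supply the last line of Theorem 2. Recent work determines the sample complexity of learning sparse Boolean polynomials in the uniform norm [3], without a nonlinear parametrization. To our knowledge, the dependence on curvature in Theorems 1 and 2 is new.

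Guarantees for stationary points of nonconvex objectives appear in [4, 5]. The proof of Theorem 3 follows the scheme of [4] and [1], and its penalty is the classical $K$-functional of $(\ell_1,\ell_2)$ [6]. The closest precedent for Theorem 4 is due to Zhang, Wainwright and Jordan [7]. They find bad local minima for every coordinate-separable penalty, using an ill-conditioned linear design. Theorem 4 needs no separability and uses well-conditioned models. Other recent constructions of spurious minima concern particular objectives, such as the matrix LASSO [8] and robust phase retrieval [9].

Lemma 1 builds on Sanders's analogue of Chang's theorem for bounded functions [10, Theorem 2.2]. That result uses Méla's method of extracting the linear term of a Riesz product [11]. Dissociativity modulo a set of frequencies also appears in [10]. Our version excludes only short additive relations, which yields the nearly linear term $\Gamma_1$. The functions in Appendix B are variants of the addressing function, the standard example showing that a $k$-sparse Boolean function can have Fourier dimension of order $\sqrt k$ [12].

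## 5 Conclusion and Future Vision

Within the framework of [1], the attainable rate depends on the logarithm of the model size rather than on the input dimension. An estimator reaches this rate after about $\kappa^2(d\sqrt k+k)$ samples. Reaching it at all local minima of a locally regularized loss takes order $\kappa^2m$.

Several questions remain open. We have not optimized the powers of $\log k$. The first two lines of Theorem 2 are proved under QG only, and the RSI may permit better estimators in those regimes. Finally, Theorem 4 shows that bad local minima exist, but not that gradient descent finds them. It also does not cover penalties tuned on the labels.

## A Statistical performance under QG - Proof of Theorem 1

Throughout the appendices, $\eta=\sigma/\sqrt n$, $P$ is the orthogonal projection onto $V$, and $\ell_S=\|P\chi_S\|^2$. Thus $\ell_S\le1$ and $\sum_S\ell_S\le m$.

By the restricted isometry theorem of [13], $n\ge Kkd\log^2(2k)$ uniform inputs satisfy, with probability at least $0.995$,
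$$\tfrac12\|u\|\le\|u\|_n\le2\|u\|\quad\text{for all $4k$-sparse }u. \tag{2}$$
This sample size is implied by (1). Theorem 1 follows from the next estimate.

**Proposition 1.** *Fix inputs satisfying (2). With probability at least $0.99$, every $2k$-sparse $u$ satisfies both $\langle z,u\rangle_n\lesssim\eta\sqrt{kd}\,\|u\|$ and*
$$\langle z,u\rangle_n\lesssim\eta\Big(\sqrt{k\log m}\,\|u\|+\sqrt{\Gamma_1}\,A+\sqrt{\Gamma_2\,A\min(A,\|u\|)}\Big),$$
*where $A=\min_{v\in V}\|u-v\|_\infty$.*

Put $s=2k$ and $\Lambda=\lceil\log_2(4s)\rceil$. For an integer $D\ge0$, define
$$H_D=\{0\}\cup\{S:\ell_S\ge m^{-6}(s+1)^{-4D}\}.$$
Then $H_0\subseteq H_D$ and $\log|H_D|\lesssim\log m+D\Lambda$. Call a set of frequencies *$D$-free* if no sum of between $1$ and $4D$ distinct elements of it lies in $H_D$.

By homogeneity we may take $\|u\|=1$, so that $A\le\|u\|_\infty\le\sqrt s$. Write $u=v+e$ with $v\in V$ and $\|e\|_\infty=A$. Then $\|v\|\le1+\sqrt s\le m$, and hence
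$$|\hat v(S)|=|\langle v,P\chi_S\rangle|\le m^{-2}(s+1)^{-2D}\qquad(S\notin H_D). \tag{3}$$
Set
$$T=\operatorname{supp}\hat u\setminus H_0,\qquad A_1=2A+1/m,\qquad\beta=6\Lambda A_1.$$
Parseval's identity and (3) give
$$\|\hat u_T\|_2\le A+\sqrt s\,m^{-2}\le A_1. \tag{4}$$

**Lemma 1.** *If $D\ge\Lambda$ and $I\subseteq T$ is $D$-free, then*
$$\sum_{S\in I}|\hat u(S)|\le\beta\max\big(1,\sqrt{|I|/D}\big).$$

*Proof.* Let $I=\{S_1,\dots,S_\rho\}$ be nonempty, and let $\epsilon_j$ be the sign of $\hat u(S_j)$. For $J\subseteq[\rho]$, write $S_J=\sum_{j\in J}S_j$ and $\epsilon_J=\prod_{j\in J}\epsilon_j$. By freeness, the frequencies $S_J$ with $1\le|J|\le2D$ are distinct and lie outside $H_D$.

Let $t_0=\frac13\min(1,\sqrt{D/\rho})$ and fix $|t|\le t_0$. On an auxiliary cube $\{\pm1\}^\rho$, consider the Riesz product $\nu(w)=\prod_j(1+tw_j)$. We have $\sqrt\nu=\prod_j(a+bw_j)$, where $a^2+b^2=1$ and
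$$b^2=\tfrac12\big(1-\sqrt{1-t^2}\big)\le t^2/2.$$
Let $\phi$ be the part of $\sqrt\nu$ of degree at most $D$. Since $\rho b^2\le D/18$,
$$\|\phi-\sqrt\nu\|^2=\Pr\big(\mathrm{Bin}(\rho,b^2)>D\big)\le\binom\rho Db^{2D}\le4^{-D}.$$
Both $\phi$ and $\sqrt\nu$ have norm at most $1$, so Cauchy–Schwarz gives $\mathbb E|\phi^2-\nu|\le2^{1-D}$. The coefficients $c_J$ of $\phi^2$ therefore satisfy
$$|c_J|\le1,\qquad|c_J-t^{|J|}|\le2^{1-D},\qquad c_J=0\text{ for }|J|>2D.$$

Now substitute $w_j=\epsilon_j\chi_{S_j}(x)$ into $\phi^2$. This gives a nonnegative function $\omega=\sum_Jc_J\epsilon_J\chi_{S_J}$ with mean $c_\emptyset\le1$. Hence $|\langle\omega-c_\emptyset,e\rangle|\le2A$. The expansion has at most $(s+1)^{2D}$ terms, so (3) gives $|\langle\omega-c_\emptyset,v\rangle|\le m^{-2}$. Adding these bounds,
$$\Big|\sum_{1\le|J|\le2D}c_J\epsilon_J\hat u(S_J)\Big|\le A_1.$$

By (4) and the distinctness of the frequencies, $\sum_{1\le|J|\le2D}|\hat u(S_J)|\le\sqrt sA_1$. Replacing $c_J$ by $t^{|J|}$ and then dropping the terms with $|J|>\Lambda$ changes the displayed sum by at most
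$$(2^{1-D}+3^{-\Lambda})\sqrt sA_1\le A_1.$$
Thus the polynomial
$$q(t)=\sum_{1\le|J|\le\Lambda}t^{|J|}\epsilon_J\hat u(S_J)$$
has degree at most $\Lambda$ and satisfies $|q|\le2A_1$ on $[-t_0,t_0]$. Bernstein's inequality for polynomials gives
$$\sum_{S\in I}|\hat u(S)|=q'(0)\le2\Lambda A_1/t_0.\qquad\blacksquare$$

For $N\in\{1,2,4,\dots,2^\Lambda\}$ and $1\le j\le s$, let $\mathcal T_{N,j}$ be the family of $j$-element sets of frequencies with the following property: for each integer $D\ge\Lambda$, every $D$-free subset has size at most $\max(N,N^2/D)$. This family does not depend on $u$ or on the noise.

**Lemma 2.** *We have $|\mathcal T_{N,j}|\le\exp(KE_{N,j})$, where*
$$E_{N,j}=j(\log m+\Lambda^2)+N^2\Lambda^2+Nd.$$

*Proof.* Let $D_i=2^i\Lambda$, and let $h\le\Lambda$ be the least $i\ge0$ with $D_i\ge N$. Given $I_{-1}\in\mathcal T_{N,j}$, choose a maximal $D_i$-free subset $I_i\subseteq I_{i-1}$ for $i=0,\dots,h$. We bound the logarithm of the number of such chains.

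Specifying their sizes costs $O(\Lambda^2)$. Since $|I_h|\le N$, specifying $I_h$ costs $O(Nd)$.

By maximality, each element of $I_{i-1}\setminus I_i$ is the sum of an element of $H_{D_i}$ and at most $4D_i$ elements of $I_i$. Given $I_i$, it therefore costs $O(\log m+D_i\Lambda)$.

The terms $\log m$ total at most $j\log m$. The terms $D_0\Lambda$ total at most $j\Lambda^2$. For $1\le i\le h$, we have $D_{i-1}<N$, so $|I_{i-1}|\le N^2/D_{i-1}$. The terms $D_i\Lambda$ at that level thus total at most $2N^2\Lambda$. There are at most $\Lambda$ such levels. ∎

*Proof of Proposition 1.* Let $\zeta_S=\langle z,\chi_S\rangle_n\sim\mathcal N(0,\eta^2)$. By (2), the vector $\zeta_F$ has covariance at most $4\eta^2I$ whenever $|F|\le s$. Gaussian concentration gives
$$\Pr\big(\|\zeta_F\|_2>2\eta(\sqrt{|F|}+\sqrt{2x})\big)\le e^{-x}.$$
By Lemma 2 and union bounds, the following hold together with probability at least $0.99$:
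$$\|\zeta\|_\infty\lesssim\eta\sqrt d,\qquad\|\zeta_{H_0}\|_\infty\lesssim\eta\sqrt{\log m},$$
$$\|\zeta_F\|_2\lesssim\eta\sqrt{E_{N,j}}\quad\text{for all }N,\ j\text{ and }F\in\mathcal T_{N,j}.$$
The first bound proves the first claim. The second shows that $H_0$ contributes $O(\eta\sqrt{s\log m})$ to $\langle z,u\rangle_n=\sum_S\zeta_S\hat u(S)$.

Partition $T$ into the level sets
$$T_N=\{S\in T:\beta/N\le|\hat u(S)|<2\beta/N\},\qquad N=1,2,4,\dots,2^\Lambda,$$
and a remainder on which $|\hat u(S)|<\beta/s$. By Lemma 1, a $D$-free subset of $T_N$ of size $\rho$ satisfies $\rho/N\le\max(1,\sqrt{\rho/D})$. Hence every nonempty $T_N$ belongs to $\mathcal T_{N,|T_N|}$.

Put $A_2=\min(1,A_1)$ and $b_N=\|\hat u_{T_N}\|_2$. Then $\sum_Nb_N^2\le A_2^2$ and $b_N\le2\beta\sqrt{|T_N|}/N$. The level sets contribute at most $K\eta$ times the sum of three quantities:
$$\begin{aligned}\sum_Nb_N\sqrt{|T_N|(\log m+\Lambda^2)}&\le\sqrt{s\log m}+\sqrt s\,\Lambda A_1,\\ \sum_Nb_NN\Lambda&\le2\beta\Lambda\sqrt{(\Lambda+1)s}\lesssim\sqrt{\Gamma_1}\,A_1,\\ \sum_Nb_N\sqrt{Nd}&\le\sum_N\sqrt{Nd}\,\min\Big(A_2,\frac{2\beta\sqrt s}N\Big)\lesssim\sqrt{dA_2\beta\sqrt s}.\end{aligned}$$
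The first two lines use Cauchy–Schwarz, and the third sums two geometric series.

The remainder has $\ell_1$ norm at most $\min(\beta,\sqrt sA_2)\le(A_2\beta\sqrt s)^{1/2}$. Since $\|\zeta\|_\infty\lesssim\eta\sqrt d$, its contribution obeys the bound in the third line. Altogether,
$$\langle z,u\rangle_n\lesssim\eta\big(\sqrt{k\log m}+\sqrt{\Gamma_1}A_1+\sqrt{\Gamma_2A_1A_2}\big).$$
If $A\ge1/m$, then $A_1\le3A$ and the claim follows. Otherwise $A_1\le3/m$, and the last two terms are absorbed by the first because $\Gamma_1,\Gamma_2\lesssim m^2$. ∎

*Proof of Theorem 1.* Work on the event that QG, (2) and Proposition 1 all hold. Let $u=f_{\hat\theta}-f_{\theta^*}$, $\epsilon=\|u\|$ and $r=\|\hat\theta-\theta^*\|_2$. QG and (2) give $r\le2\epsilon/\sqrt C$. Taylor's theorem then gives $A\le\mu r^2/2\le2\mu\epsilon^2/C$.

Since $\mathcal L_n(\hat\theta)\le\mathcal L_n(\theta^*)$, we have $\epsilon^2/4\le\|u\|_n^2\le2\langle z,u\rangle_n$. Proposition 1 yields $\epsilon\lesssim\eta\sqrt{kd}$, and also
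$$\epsilon^2\lesssim\eta\sqrt{k\log m}\,\epsilon+\kappa\sqrt{\frac{\Gamma_1}n}\,\epsilon^2+\min\Big\{\kappa\sqrt{\frac{\Gamma_2}n}\,\epsilon^2,\ \sqrt{\frac{\sigma\kappa\Gamma_2}n}\,\epsilon^{3/2}\Big\}.$$
If $n\ge K\kappa^2\Gamma_1$, the second term is absorbed into the left side, leaving $\epsilon\lesssim\eta\sqrt{k\log m}+\sigma\kappa\Gamma_2/n$. If also $n\ge K\kappa^2\Gamma_2$, the third term is absorbed too. ∎

## B Minimax lower bound - Proof of Theorem 2

### B.1 Ingredients shared with Theorem 4

*Scaling.* It suffices to construct instances with $L=1$, with $C$ equal to an absolute constant $C_0\le1$, and with Hessians bounded by $C_0\kappa/\sigma$. Indeed, replace $f_\theta$ by $f_{a\theta}$, where $a=\sqrt{C/C_0}$. The new instance has constants $C$ and $\mu$, and it satisfies Assumption 3 when $L^2\ge C/C_0$. Parameter distances are divided by $a$.

*Blocks.* Let $Q=\{x:x_d=1\}$ and $M\in\{m-1,m\}$. Choose disjoint sets $U_1,\dots,U_M,U'_1,\dots,U'_M\subseteq Q^c$, each with $\lfloor2^d/(4M)\rfloor$ points. Their measures lie in $[1/(5M),1/(4M)]$.

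Let $\mathcal E$ be the event that (2) holds and that $Q$ and every block have empirical mass within a factor $2$ of their measure. Chernoff's bound and (1) give $\Pr(\mathcal E)\ge0.99$. For $w\in\mathbb R^M$, put $\Phi w=\sqrt M\sum_lw_l1_{U_l}$. Then
$$\|\Phi w\|^2\le\tfrac14\|w\|_2^2,\qquad\text{and on }\mathcal E,\quad\tfrac1{10}\|w\|_2^2\le\|\Phi w\|_n^2\le\tfrac12\|w\|_2^2. \tag{5}$$
On $\mathcal E$, every linear combination $v$ of $1_Q$ and the block indicators satisfies $\|v\|_n\le2\|v\|$. This will give Assumption 4.

*Packing.* A Hamming ball of radius $M/4$ has measure at most $e^{-M/8}$. Greedy selection therefore gives a set $\mathcal P\subseteq\{\pm M^{-1/2}\}^M$ of at least $e^{M/8}$ points, with pairwise Euclidean distances at least $1$. Each $w\in\mathcal P$ has $\|w\|_2=\|\Phi w\|_\infty=1$.

*Cutoff.* Fix a smooth radial function $\psi:\mathbb R^m\to[0,1]$ equal to $1$ for $\|\theta\|_2\le1/4$ and to $0$ for $\|\theta\|_2\ge1/3$. We use the same radial profile in every dimension, so its gradient and Hessian have norms bounded by an absolute constant.

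### B.2 Many bounded sparse functions

**Lemma 3.** *Let $1\le p\le k$ be an integer, let $J$ be the largest power of two with $J^2p\le k$, and put $W=Jp$. There are $N=\lceil e^{Wd/8}\rceil$ functions $h_1,\dots,h_N$, each $k$-sparse and independent of $x_d$, such that*
$$\|h_j\|=1,\qquad\|h_j\|_\infty\le2\sqrt{\min(p,d)},\qquad|\langle h_i,h_j\rangle|\le\tfrac12\quad(i\ne j).$$

*Proof.* Use the first $\log_2J$ coordinates to divide the cube into cells $X_1,\dots,X_J$. There are $2^{d-1}/J$ frequencies that involve neither these coordinates nor $x_d$. Since $W\le k\le2^{d/4}$, they contain $p$ disjoint alphabets of size $q=\lceil2^{d/2}\rceil$.

A *word* assigns to each pair $(a,l)\in[J]\times[p]$ a frequency $S_{a,l}$ from the $l$-th alphabet. At most $2^Wq^{W/2}$ words agree with a given word in at least half of the positions. Greedy selection gives at least $(\sqrt q/2)^W\ge e^{Wd/8}$ words, any two of which agree in at most half of the positions. To each associate
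$$h=p^{-1/2}\sum_{a,l}\epsilon_{a,l}1_{X_a}\chi_{S_{a,l}},\qquad\epsilon_{a,l}\in\{\pm1\}.$$
Each term is $J$-sparse, so $h$ is $k$-sparse. For any choice of signs, $\|h\|=1$, $\|h\|_\infty\le\sqrt p$, and the inner products are as claimed.

For random signs, Hoeffding's inequality gives $\Pr(|h(x)|>2\sqrt d)\le2e^{-2d}$ at each $x$. By a union bound, some choice also has $\|h\|_\infty\le2\sqrt d$. ∎

### B.3 The model

Take $M=m$ and $r^2=\sigma^2Wd/(16n)$. Since $Wd\le m$, we can choose distinct points $\theta_1,\dots,\theta_N\in r\mathcal P$. The cutoffs $\psi_j(\theta)=\psi((\theta-\theta_j)/r)$ have disjoint supports. Define
$$f_\theta=\Phi\theta+\sum_j\psi_j(\theta)\,(rh_j-\Phi\theta_j).$$
Then $f_{\theta_j}=rh_j$ is $k$-sparse. The derivative at $\theta_j$ is $\Phi$, so Assumptions 3 and 4 hold there.

*Quadratic growth at every $\theta_j$.* Work on $\mathcal E$ and fix $\theta$. Let $i$ be the index with $\psi_i(\theta)>0$, or let $i=j$ if there is none. Put $t=\psi_i(\theta)$ and $b=th_i-h_j$. Then
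$$g:=f_\theta-f_{\theta_j}=\Phi(\theta-t\theta_i)+rb.$$
The first term vanishes on $Q$. The function $1_Qb$ is $4k$-sparse and has norm $\|b\|/\sqrt2$. Hence (2) gives $r\|b\|\lesssim\|g\|_n$. By (5) and (2),
$$\|\theta-t\theta_i\|_2\lesssim\|g\|_n+r\|b\|_n\lesssim\|g\|_n.$$
If $i=j$, then $\|t\theta_i-\theta_j\|_2=r\|b\|$. If $i\ne j$, then $\|b\|\ge|\langle b,h_j\rangle|\ge1/2$, so $\|t\theta_i-\theta_j\|_2\le2r\le4r\|b\|$. In both cases $\|\theta-\theta_j\|_2\lesssim\|g\|_n$. This is QG with an absolute constant $C_0$.

*Testing.* The law of the data under $\theta_j$ has Kullback–Leibler divergence $nr^2/(2\sigma^2)\le\frac14\log N$ from the law under the zero function. By Fano's inequality, any test for a uniformly random $j$ errs with probability at least $1/2$. The points $\theta_j$ are $r$-separated. So for every estimator there is a $j$ at which its error is at least $r/2$ with probability at least $1/2$.

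*Curvature.* The Hessian of $f_\theta(x)$ has norm at most $K\sqrt{\min(p,d)}/r$. Since $\sqrt{kp}/2\le W\le\sqrt{kp}$, this is at most $C_0\kappa/\sigma$ provided that
$$n\min(p,d)\le c_1\kappa^2d\sqrt{kp} \tag{6}$$
for a small absolute constant $c_1$.

If $n\le c_1\kappa^2\max(d,k)$, then $p=k$ satisfies (6), and $r\asymp\sigma\sqrt{kd/n}$. If $c_1\kappa^2\max(d,k)<n\le c_1\kappa^2d\sqrt k$, take
$$p=\big\lfloor(c_1\kappa^2d\sqrt k/n)^2\big\rfloor\in[1,k].$$
This also satisfies (6), and now $r\asymp\sigma\kappa d\sqrt k/n$. The first two lines of the theorem follow.

For the last line, use the linear model spanned by $m$ distinct characters. By the matrix Chernoff bound and (1), its empirical Gram matrix has eigenvalues in $[1/2,3/2]$ with probability at least $0.99$. All the assumptions therefore hold.

The sparse Varshamov–Gilbert lemma [14, Lemma 4.14] gives $\exp(ck\log(m/k))$ binary vectors of weight $k$ with pairwise Hamming distances at least $k/2$. Scale them by a sufficiently small constant times $\eta\sqrt{\log(m/k)}$, and apply Fano's inequality as above. ∎

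## C Statistical performance under RSI - Proof of Theorem 3

By duality,
$$\Omega(g)=\max\{w^T\hat g:\|w\|_\infty\le\lambda,\ \|w\|_2\le\tau\}. \tag{7}$$
In particular, $\Omega$ is $\tau$-Lipschitz with respect to $\|\cdot\|$.

**Lemma 4.** *If $h$ is $k$-sparse, then for every $v$,*
$$\Omega(h+v)-\Omega(h)\ge\tfrac12\Omega(v)-3\lambda\sqrt k\|v\|.$$

*Proof.* If $\tau<2\lambda\sqrt k$, the left side is at least $-\Omega(v)\ge\frac12\Omega(v)-\frac32\tau\|v\|$, which suffices.

Otherwise, let $w$ attain (7) for $v$, and let $T=\operatorname{supp}\hat h$. The vector equal to $\lambda\operatorname{sgn}\hat h$ on $T$ and to $w/2$ elsewhere is feasible in (7). It gives
$$\Omega(h+v)\ge\lambda\|\hat h\|_1+\tfrac12\Omega(v)-\tfrac32\lambda\|\hat v_T\|_1.$$
Finally, $\Omega(h)\le\lambda\|\hat h\|_1$ and $\|\hat v_T\|_1\le\sqrt k\|v\|$. ∎

Fix inputs for which the events in Assumptions 1(a) and 4 hold.

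*Noise in the tangent space.* Let $\xi_S=\langle z,P\chi_S\rangle_n$. This is a centered Gaussian with variance at most $4\eta^2\ell_S$. Therefore $\mathbb E\|\xi\|_2^2\le4\eta^2m$. With $p=\log m\ge2$, we also have
$$\mathbb E\|\xi\|_\infty\le\Big(\sum_S\mathbb E|\xi_S|^p\Big)^{1/p}\le2\eta\sqrt p\Big(\sum_S\ell_S^{p/2}\Big)^{1/p}\le2e\eta\sqrt{\log m}.$$
For large $K_0$, Markov's inequality shows that $4\xi$ is feasible in (7) with probability at least $0.98$. On that event,
$$2\langle z,v\rangle_n=2\xi^T\hat v\le\tfrac12\Omega(v)\qquad(v\in V). \tag{8}$$

*Noise in the remainder.* Put $u_\Delta(x)=\nabla f_{\theta^*+\Delta}(x)^T\Delta$. On the ball $\|\Delta\|_2\le\rho$, the map $\Delta\mapsto u_\Delta(x)-v_\Delta(x)$ is $2\mu\rho$-Lipschitz and bounded by $\mu\rho^2$. The Sudakov–Fernique inequality gives
$$\mathbb E\sup_{\|\Delta\|_2\le\rho}\langle z,u_\Delta-v_\Delta\rangle_n\le2\mu\rho^2\eta\sqrt m.$$
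By Gaussian concentration, the supremum exceeds $6\mu\rho^2\eta\sqrt m$ with probability at most $e^{-8m}$. Apply this for $\rho=2^j\varepsilon$ with $1\le j\le2^m+1$. Since $n\ge K\kappa^2m$, with probability at least $0.99$,
$$2\langle z,u_\Delta-v_\Delta\rangle_n\le48\mu\eta\sqrt m\,\|\Delta\|_2^2\le\tfrac C4\|\Delta\|_2^2\qquad(\varepsilon<\|\Delta\|_2\le2B). \tag{9}$$

*Stationary points.* Suppose $\hat\theta=\theta^*+\Delta$ is stationary and $r=\|\Delta\|_2>\varepsilon$. Write $u=u_\Delta$, $v=v_\Delta$ and $g=f_{\hat\theta}-f_{\theta^*}$. By Taylor's theorem, $\|g-u\|_\infty$ and $\|g-v\|_\infty$ are at most $\mu r^2/2$.

Stationarity and the RSI give a subgradient $\omega$ of $\Omega$ at $f_{\hat\theta}$ with
$$Cr^2\le2\langle z,u\rangle_n-\langle\omega,u\rangle.$$
Convexity, the Lipschitz bound, Lemma 4 and Assumption 3 give
$$\langle\omega,u\rangle\ge\Omega(f_{\theta^*}+v)-\Omega(f_{\theta^*})-\tau\mu r^2\ge\tfrac12\Omega(v)-3\lambda\sqrt kLr-\tau\mu r^2.$$
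The sample size condition ensures $\tau\mu\le C/4$. Combining these inequalities with (8) and (9) yields $Cr^2/2\le3\lambda\sqrt kLr$. This says $r\le\varepsilon$, a contradiction. ∎

## D Lower bound for local regularizers - Proof of Theorem 4

We use Appendix B.1 with $M=m-1$. Rescaling the parameters preserves locality, so we may work in the normalization given there. The parameter ball then has radius at least $\eta\sqrt m$.

Let $\gamma>0$ be a small absolute constant, and put $r=c_2\gamma\eta\sqrt m$. Here $c_2\le1$ is the absolute constant in (11) below, which does not depend on $\gamma$.

### D.1 The models

Write $\theta=(t,w)\in\mathbb R\times\mathbb R^M$, and let $q=\lfloor M/8\rfloor$. Choose distinct points $w_\alpha\in r\mathcal P$, indexed by $\alpha\in\{\pm1\}^q$. Set
$$\theta_\alpha=(r,w_\alpha),\qquad\psi_\alpha(\theta)=\psi\Big(\frac{\theta-\theta_\alpha}r\Big),\qquad g_\alpha=\sum_{l\le q}\alpha_l1_{U'_l}.$$
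Define one affine model for each $\alpha$, and one curved model:
$$\begin{aligned}f^\alpha_\theta&=\tfrac r2+(t-r)(1_Q+\gamma g_\alpha)+\gamma\Phi(w-w_\alpha),\\ f_\theta&=-\tfrac r2x_d+t1_Q+\gamma F(\theta),\end{aligned}$$
where
$$F(\theta)=\Phi w+\sum_\alpha\psi_\alpha(\theta)\big[(t-r)g_\alpha-\Phi w_\alpha\big].$$
Since $1_Q=(1+x_d)/2$,
$$f_\theta=f^\alpha_\theta\quad\text{on }O_\alpha=\{\theta:\|\theta-\theta_\alpha\|_2<r/4\}. \tag{10}$$
For small $\gamma$, all these balls lie in the interior of $\Theta$.

Our candidate instances are $f^\alpha$ with truth $\theta_\alpha$, and $f$ with truth $0$. Their true functions are $r/2$ and $-rx_d/2$, both $1$-sparse. Denote the corresponding laws of the data by $\Pr_\alpha$ and $\Pr_0$.

**Lemma 5.** *If $\gamma$ is small enough and $n\le c\kappa^2m$, all these instances satisfy Assumptions 1(a) and 2–4, with $C_0=\gamma^2/5$, $L=1$ and Hessian bound $C_0\kappa/\sigma$.*

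*Proof.* The function $1_Q$, the function $g_\alpha$ and the range of $\Phi$ have disjoint supports. Assumptions 3 and 4 thus follow from Appendix B.1.

Work on $\mathcal E$, and put $p=\|1_Q\|_n^2\in[1/4,1]$. For an affine model and a displacement $(t,w)$ from its truth, the left side of the RSI is at least
$$2pt^2+2\gamma^2\|\Phi w\|_n^2\ge C_0(t^2+\|w\|_2^2).$$
The same bound applies to $f$ outside the supports of the cutoffs.

On the support of $\psi_\alpha$, we have $|t-r|\le r/3$ and $\|\theta\|_2\le2r$. At each $x$, the bracket in $F$ is affine in $\theta$, is bounded by $r$, and has gradient of norm at most $1$. Thus $F(\theta)$ and its directional derivative $DF(\theta)\theta$ both have empirical norm $O(r)$. Since $F$ vanishes on $Q$,
$$\theta^T\nabla\mathrm{Err}_n(\theta)=2pt^2+2\gamma^2\langle F(\theta),DF(\theta)\theta\rangle_n\ge\tfrac29r^2-K\gamma^2r^2\ge C_0\|\theta\|_2^2$$
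for small $\gamma$.

The same bounds on the bracket give $\|\nabla^2f_\theta(x)\|_{\rm op}\le K\gamma/r$. This is at most $C_0\kappa/\sigma$ when $n\le c\kappa^2m$. ∎

### D.2 Transferring a minimizer

Let $\mathcal G_\alpha$ be the event that the regularized objective of the model $f^\alpha$ has a global minimizer over $\Theta$ lying in $O_\alpha$. This is an event about the data, so it is defined under each of our laws.

Expand the square in the loss of $f^\alpha$. Up to a term independent of $\theta$, the labels enter only through
$$Z_\alpha=\langle y-\tfrac r2,\ 1_Q+\gamma g_\alpha\rangle_n$$
and the vector $Y$ of labels whose inputs lie in $\bigcup_lU_l$. The regularizer does not depend on the labels. Hence $\mathcal G_\alpha$ is determined by the inputs and $(Z_\alpha,Y)$.

**Lemma 6.** *If $\gamma$ is small enough, then*
$$\Pr\nolimits_0\Big(\bigcup_\alpha\mathcal G_\alpha\Big)\ge2^{-q}\sum_\alpha\Pr\nolimits_\alpha(\mathcal E\cap\mathcal G_\alpha)-0.02.$$

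*Proof.* Condition on inputs in $\mathcal E$. Both true functions equal $r/2$ outside $Q$, so $Y$ has the same law in every instance. Under $\Pr_\alpha$, it is independent of
$$Z_\alpha\sim\mathcal N\big(0,\ \eta^2(p+\gamma^2\|g_\alpha\|_n^2)\big).$$
Under $\Pr_0$, we have $y-r/2=z-r1_Q$. Therefore
$$Z_\alpha=\langle z,1_Q\rangle_n+\gamma\sum_{l\le q}\alpha_l\xi_l-rp,\qquad\xi_l=\langle z,1_{U'_l}\rangle_n.$$
We will choose $\alpha$ so that the middle term nearly cancels $rp$.

The $\xi_l$ are independent centered Gaussians with variances in $[\eta^2/(10M),\eta^2/(2M)]$. Their absolute sum has mean $\gtrsim\eta\sqrt m$ and variance at most $\eta^2$. Chebyshev's inequality and a Gaussian tail bound give, with probability at least $0.99$,
$$\sum_l|\xi_l|\ge c_2\eta\sqrt m,\qquad\max_l|\xi_l|\le\eta. \tag{11}$$

On this event, change signs $\epsilon_l$ from $-1$ to $+1$ one at a time. The sum $\gamma\sum_l\epsilon_l|\xi_l|$ moves from a negative value to at least $r\ge rp$, in steps of at most $2\gamma\eta$. Choose the first sign vector for which
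$$\Big|\gamma\sum_l\epsilon_l|\xi_l|-rp\Big|\le\gamma\eta.$$
If (11) fails, take every $\epsilon_l=1$.

Set $\hat\alpha_l=\epsilon_l\operatorname{sgn}\xi_l$. The vector $\epsilon$ depends only on the inputs and the magnitudes $|\xi_l|$. Given these, the signs of the $\xi_l$ are independent and uniform. Consequently $\hat\alpha$ is uniform on $\{\pm1\}^q$ given the inputs.

Now condition also on a value of $\xi$ satisfying (11), and write $\alpha=\hat\alpha$. Then $Z_\alpha$ is Gaussian with variance $\eta^2p$ and mean at most $\gamma\eta$ in absolute value. It is independent of $Y$, whose law is unchanged.

Since $p\ge1/4$, this conditional law of $(Z_\alpha,Y)$ is within total variation distance $K\gamma\le0.01$ of its law under $\Pr_\alpha$ given the inputs. The two conditional probabilities of $\mathcal G_\alpha$ thus differ by at most $0.01$. Average over $\xi$, using the uniformity of $\hat\alpha$ and losing at most $0.01$ for the failure of (11). Averaging over the inputs completes the proof. ∎

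*Proof of Theorem 4.* Suppose that for some $\alpha$, with $\Pr_\alpha$-probability at least $2/5$, the objective of $f^\alpha$ has a local minimizer outside $O_\alpha$. Its distance from the truth is at least $r/4$, so that instance proves the theorem.

Otherwise, for every $\alpha$, all local minimizers lie in $O_\alpha$ with $\Pr_\alpha$-probability at least $3/5$. On $\mathcal E$ a global minimizer exists, because the loss is coercive and the penalty is nonnegative and lower semicontinuous. Hence $\Pr_\alpha(\mathcal E\cap\mathcal G_\alpha)\ge0.59$ for every $\alpha$.

By Lemma 6, some $\mathcal G_\alpha$ occurs with $\Pr_0$-probability at least $0.57$. By (10) and locality, the objectives of $f$ and $f^\alpha$ coincide on the open set $O_\alpha$. The minimizer supplied by $\mathcal G_\alpha$ is therefore a local minimizer of $\mathcal L_n+R_f$. Its distance from the true parameter $0$ is at least $\sqrt2\,r-r/4>r$.

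In both cases the error is at least $r/4\asymp\sigma\sqrt{m/n}$. Undoing the scaling gives the stated bound. ∎
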